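# Unique and globally attracting steady Navier-Stokes flows at any Reynolds number by a time-independent oscillating force

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Navier-Stokes equations with no-slip condition and arbitrary viscosity are considered in a smooth bounded domain of dimension two or three. Given a steady state and a bounded set of controls, we construct one additional force which is independent of time and oscillates in space. In its presence, each of the controls has exactly one steady response. This response attracts, at a prescribed exponential rate, all Leray-Hopf solutions that satisfy the strong energy inequality. The added force acts throughout the domain and has a large amplitude, but both the force and the change it causes in the given steady state are arbitrarily small in the sense of distributions. For the correspondingly modified tracking problem with positive control cost, the optimal control is unique and Lipschitz stable, with no restriction on the Reynolds number.

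**Key Words:** Incompressible viscous fluids, open-loop stabilization, global stability, anisotropic kinetic alpha effect, Lipschitz stability.

**AMS Subject Classification.** 35Q30, 76D55, 35B35, 35B27, 49K40

## 0 Introduction

A steady control of a viscous fluid is useful only if the fluid settles down to the flow for which the control was designed. At small Reynolds numbers this is guaranteed by the energy method, see Serrin (1959). At large Reynolds numbers a force may have several steady states, see Temam (1977), and the flow need not approach any of them. This limitation shapes the theory of optimal control, too. Roubíček and Tröltzsch (2003), building on Málek and Roubíček (1999), proved uniqueness and global Lipschitz stability of optimal steady controls under two smallness conditions. The first gives each admissible control a unique response, and the second makes the reduced cost convex.

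Their problem contains a steady perturbation of the force as a parameter. We ask whether such a perturbation can be designed to replace the smallness conditions, and we show that it can. Let the viscosity, a steady state $v$, a bounded set of controls and a rate $\kappa>0$ be given. We construct steady forces $q_\lambda$ which tend to zero in the sense of distributions as $\lambda\to\infty$. Once $q_\lambda$ is added, every control in the set has exactly one steady state. This state depends Lipschitz continuously on the control and attracts every Leray-Hopf solution (Definition 1.1) at the rate $\kappa$, however large its initial energy is. The state $v$ is changed into $v+V_\lambda$, where the stream function or vector potential of $V_\lambda$ tends to zero uniformly. Thus every steady flow, stable or not, is a limit in distributions of globally attracting steady flows with the same viscosity.

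This has a price. The force is distributed over the whole domain, and $V_\lambda$ has wavelength of order $\lambda^{-1}$ and amplitude of order $\lambda^{2/3}$, so it is not small in energy. Our result on optimal controls concerns the problem with $q_\lambda$ added and with $V_\lambda$ removed from the tracking term.

Global stability beyond the energy method has been known for particular flows. Marchioro (1986) proved it at all Reynolds numbers for forcing of the lowest mode on the two-dimensional torus. Fuentes, Goluskin and Chernyshenko (2022) and Darrow, Carlson and Goluskin (2026) compute Lyapunov functions for specific flows in bounded ranges of the Reynolds number. General flows can be stabilized by controls that depend on time and on the state. See Barbu, Rodrigues and Shirikyan (2011) for a local result and the preprint arXiv:2612.44243 for a semiglobal one. The shift of individual eigenvalues by steady forces was studied by Marquet, Sipp and Jacquin (2008). We know of no earlier global stabilization of general flows by a steady force.

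Stabilization by oscillations is the idea of vibrational control, see Meerkov (1980). Here the oscillations are spatial, and they act through the anisotropic kinetic alpha effect of Frisch, She and Sulem (1987): the Reynolds stress of a forced small-scale flow depends on the large-scale velocity. Formal multiscale expansions of this effect, including its saturation at large velocities, can be found in that paper, in Sulem, She, Scholl and Frisch (1989) and in Dubrulle and Frisch (1991). We also use helical triads as in Waleffe (1992), the form of the mean stress of Beltrami waves as in De Lellis and Székelyhidi (2013), and a commutator estimate of DiPerna and Lions (1989).

Two further ingredients make the result global. First, we design waves whose leading Reynolds stress does no work at any velocity, while the next term acts as a friction. Second, we split an arbitrary weak solution into waves and a remainder in such a way that all errors are linear in the square root of the dissipation.

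The paper is arranged as follows. Section 1 states the problem and the known facts we need. The waves are designed in Section 2, and the splitting is carried out in Section 3. Section 4 contains the main result, Theorem 4.2. Section 5 applies it to optimal control.

## 1 Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with $C^\infty$-boundary $\Gamma$, and let $\nu>0$. Put
$$X:=\{u\in W^{1,2}_0(\Omega;\mathbb R^n);\ \operatorname{div}u=0\},$$
and let $H$ be the closure of $X$ in $L^2$. We write $\|\cdot\|_p$ for the $L^p$-norm and $\|\cdot\|$ for the $L^2$-norm. The $L^2$-products of vector and matrix fields are $(\cdot,\cdot)$ and $(\cdot:\cdot)$. The space $X$ is normed by $\|\nabla\cdot\|$, the dual norm is $\|\cdot\|_*$, and $N_6$ is the norm of the embedding $X\subset L^6$. Further,
$$u\odot v:=u\otimes v+v\otimes u,\qquad u\wedge v:=u\otimes v-v\otimes u,\qquad(\operatorname{div}B)_i:=\partial_jB_{ij}.$$
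Products of complex vectors are bilinear. Momentum equations are read in $X^*$, so that the pressure does not appear.

**Definition 1.1** *Let $f\in X^*$. A steady state for $f$ is a field $u\in X$ with*
$$-\nu\Delta u+\operatorname{div}(u\otimes u)=f.\tag{1.1}$$
*A Leray-Hopf solution for $f$ is a weakly continuous $u:[0,\infty)\to H$ which belongs to $L^2_{\rm loc}([0,\infty);X)$, solves $\partial_tu-\nu\Delta u+\operatorname{div}(u\otimes u)=f$, and satisfies the strong energy inequality*
$$\tfrac12\|u(t)\|^2+\nu\int_s^t\|\nabla u\|^2\le\tfrac12\|u(s)\|^2+\int_s^t\langle f,u\rangle\tag{1.2}$$
*for $s=0$ and almost all $s>0$, and for all $t\ge s$.*

Steady states exist for every $f$, and Leray-Hopf solutions exist for every $u(0)\in H$; see Temam (1977) and Sohr (2001). A steady state is itself a Leray-Hopf solution. Differential inequalities will be understood in the integrated sense of (1.2), which suffices for Gronwall's lemma.

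We need two more standard facts. If $w\in W^{1,2}_{\rm loc}([0,\infty);X)$, then $\xi:=u-w$ satisfies the relative energy inequality
$$\frac12\frac{\rm d}{{\rm d}t}\|\xi\|^2+\nu\|\nabla\xi\|^2\le\big\langle f-\partial_tw+\nu\Delta w-\operatorname{div}(w\otimes w+w\odot\xi),\xi\big\rangle.\tag{1.3}$$
It follows by combining (1.2) with the equation for $u$ tested by $w$.

Next, let $A$ be the Stokes operator, $P$ the Helmholtz projection, and $J:=\exp(-\lambda^{-2}A)P$ for $\lambda\ge1$. The operator $J$ is symmetric on $L^2$ and maps $L^2$ boundedly into $X\cap C^2(\overline\Omega)$. Moreover,
$$\|\nabla J\xi\|\le\|\nabla\xi\|,\quad\|\xi-J\xi\|\le\lambda^{-1}\|\nabla\xi\|,\quad\|\nabla J\psi\|\le\lambda\|\psi\|,\quad\|J\psi\|_3\le C(\Omega)\|\psi\|_3\tag{1.4}$$
for $\xi\in X$ and $\psi\in L^3$. The first three bounds follow from the spectral theorem. The last holds because $P$ is bounded in $L^3$ (Fujiwara and Morimoto (1977)) and the Stokes semigroup is bounded on $PL^3$ (Giga (1981)).

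Let now a fixed force $q$ and a fixed field $V$ be given in $L^2(\Omega;\mathbb R^n)$. For $\varepsilon=(\varepsilon^q,\varepsilon^u,\varepsilon^f)\in L^2(\Omega;\mathbb R^n)^3$ we consider
$$(\mathfrak P_\varepsilon)\quad\begin{cases}\text{Minimize}&\frac12\|u-V-u_{\rm d}\|^2+\frac\gamma2\|f\|^2-(\varepsilon^u,u)-(\varepsilon^f,f)\\[2pt]\text{subject to}&-\nu\Delta u+\operatorname{div}(u\otimes u)=f+q+\varepsilon^q,\quad u\in X,\quad f\in\mathcal F_{\rm ad}.\end{cases}$$
For $q=V=0$ and pointwise constraints, this is the problem of Roubíček and Tröltzsch (2003). We assume only that
$$\gamma>0,\qquad u_{\rm d}\in L^2,\qquad\mathcal F_{\rm ad}\subset L^2\text{ is nonempty, closed, convex and bounded.}\tag{1.5}$$
Our task is to construct $q$ and $V$.

## 2 Wave patterns and their Reynolds stress

For $k\in\mathbb R^n\setminus\{0\}$ let $P_k:=I-k\otimes k/|k|^2$.

**Definition 2.1** *A pattern is a finite set $\mathcal K_1=-\mathcal K_1\subset\mathbb R^n\setminus\{0\}$ together with amplitudes $a_k(x)=e^{i\omega_k\cdot x}a_k^0$, $k\in\mathcal K_1$, where $\omega_k\in\mathbb R^n$ and $a_k^0\in\mathbb C^n$, such that*
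$$a_{-k}=\bar a_k,\qquad\operatorname{Re}(a_k\otimes\bar a_k)=\alpha_kP_k\quad\text{with constants }\alpha_k>0.\tag{2.1}$$

Condition (2.1) implies $a_k\cdot k=0$. For $n=3$ it means that the waves are circularly polarized.

Let $\mathcal K$ be the set of nonzero sums of at most three elements of $\mathcal K_1$. Let $E$ be the real space of families $z=(z_k)_{k\in\mathcal K}$ in $\mathbb C^n$ with $z_k\cdot k=0$ and $z_{-k}=\bar z_k$. Its scalar product is $\langle z,z'\rangle:=\sum z_k\cdot\bar z_k'$. Extending by zero, we regard $a(x)$ as an element of $E$. For $m,\eta\in\mathbb R^n$ put
$$T_m(z):=\sum_{k+l=m}z_k\otimes z_l,\qquad N(z)_k:=iP_kT_k(z)k,\qquad(D(\eta)z)_k:=(|k|^2+i\eta\cdot k)z_k.\tag{2.2}$$
Then, with some $c>0$,
$$\langle D(\eta)z,z\rangle\ge c|z|^2,\qquad\langle N(z),z\rangle=i\sum_{k+l+m=0}(z_m\cdot l)(z_l\cdot z_k)=0.\tag{2.3}$$
For the last equality, symmetrize in $k,l$ and use $z_m\cdot m=0$.

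The steady response of waves of size $\delta$ to a uniform stream $\eta$ is described by the algebraic equation
$$D(\eta)\zeta+\delta N(\zeta)=D(0)a(x)+\delta N(a(x)).\tag{2.4}$$
Put $g_k(\eta):=|k|^2/(|k|^2+i\eta\cdot k)$, $\zeta^0_k:=g_ka_k$, $\zeta^1:=D(\eta)^{-1}(N(a)-N(\zeta^0))$, and
$$\sigma_2(\eta):=\sum_{k\in\mathcal K_1}\alpha_k(|g_k|^2-1)P_k,\qquad\sigma_3(x,\eta):=\sum_{k\in\mathcal K_1}\zeta^1_{-k}\odot\zeta^0_k.\tag{2.5}$$
These real symmetric matrices vanish at $\eta=0$ and are globally Lipschitz in $\eta$, uniformly in $x$.

**Lemma 2.2** *For each pattern there is $\delta_0>0$ such that (2.4) has a solution $\zeta(x,\eta,\delta)$ on $\overline\Omega\times\mathbb R^n\times[0,\delta_0]$ which is bounded together with each of its derivatives and satisfies $\zeta(x,0,\delta)=a(x)$. Moreover,*
$$|T_m(\zeta)-T_m(a)|\le C\delta^2|\eta|\qquad\text{for }m\notin\mathcal K\cup\{0\},\tag{2.6}$$
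$$|T_0(\zeta)-T_0(a)-\sigma_2(\eta)-\delta\sigma_3(x,\eta)|\le C\delta^2|\eta|,\tag{2.7}$$
$$(\sigma_2(\xi):\nabla\xi)=0\qquad\text{for all }\xi\in X.\tag{2.8}$$

*Proof.* The matrix $D(\eta)^{-1}$ and each of its derivatives are bounded on $\mathbb R^n$. For small $\delta$, the map $\zeta\mapsto D(\eta)^{-1}(D(0)a+\delta N(a)-\delta N(\zeta))$ is therefore a uniform contraction of a fixed large ball. This gives $\zeta$, and implicit differentiation gives the bounds on its derivatives.

The first two Taylor coefficients of $\zeta$ in $\delta$ are $\zeta^0$ and $\zeta^1$. They are supported in $\mathcal K_1$ and $\mathcal K_1+\mathcal K_1$, respectively. Hence the first two Taylor coefficients of $T_m(\zeta)-T_m(a)$ vanish for $m\notin\mathcal K\cup\{0\}$, and for $m=0$ they are $\sigma_2$ and $\sigma_3$. Since $T_m(\zeta)-T_m(a)$ vanishes at $\eta=0$, its second $\delta$-derivative is $O(|\eta|)$. This proves (2.6) and (2.7).

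The stress $\sigma_2$ is a sum of terms $h(\eta\cdot k)P_k$ with bounded $h$. Let $\hat h$ be the primitive of $h$ with $\hat h(0)=0$. As $\operatorname{div}\xi=0$,
$$h(\xi\cdot k)P_k:\nabla\xi=-|k|^{-2}\,k\cdot\nabla\big(\hat h(\xi\cdot k)\big),$$
and the integral of this function vanishes. ∎

The leading stress thus does no work. We now show that the next one can be shaped. For a linear map $\Lambda$ from vectors to symmetric matrices and $Q\in O(n)$, put $\Lambda^Q\eta:=Q\Lambda(Q^\top\eta)Q^\top$.

**Lemma 2.3** *There is a pattern with constant amplitudes and $\mathcal K_1=\{\pm k^1,\pm k^2,\pm k^3\}$, where the $k^j$ are pairwise non-parallel and have sum zero, such that $\Lambda:=\partial_\eta\sigma_3(0)$ has the following property. For every $p\in\mathbb R^n$, the map $\eta\mapsto p\odot\eta$ is, up to multiples of $I$, a finite real linear combination of the maps $\Lambda^Q$.*

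*Proof.* For such a triad write $a_j,g_j,P_j$ for the objects belonging to $k^j$. By (2.5), $\sigma_3=2\operatorname{Re}\Sigma$, where
$$\Sigma(\eta)=\sum_{\rm cyclic}\frac{g_1(1-g_2g_3)}{|k^1|^2-i\eta\cdot k^1}\;r_1\odot a_1,\qquad r_1:=-iP_1(a_2\odot a_3)k^1.\tag{2.9}$$
Define, cyclically,
$$d_1:=\frac1{|k^1|^2}\Big(\frac{k^2}{|k^2|^2}+\frac{k^3}{|k^3|^2}\Big),\qquad t_1:=ir_1\cdot a_1=(a_1\cdot a_2)(a_3\cdot k^1)+(a_1\cdot a_3)(a_2\cdot k^1).$$
Then $\Sigma'(0)\eta=i\sum_j(\eta\cdot d_j)\,r_j\odot a_j$. Let $B^\circ$ denote the trace-free part of $B$, and put $\beta(\Lambda):=\sum_l(\Lambda e_l)^\circ e_l$. Thus
$$\beta(\Sigma'(0))=i\sum_j(r_j\odot a_j)^\circ d_j.$$
We give triads for which this vector is nonzero.

For $n=3$, take unit vectors $k^j$ in the plane $x_3=0$, each obtained from the previous one by rotation through $2\pi/3$. Let $a_j=e_3+is_j\,e_3\times k^j$ with $(s_1,s_2,s_3)=(1,1,-1)$. Then (2.1) holds, $d_j=-k^j$, and $a_j\cdot a_l=1+s_js_l/2$ for $j\ne l$. It follows that $t_1=\frac{i\sqrt3}2(s_3-s_2)$, cyclically. Since $r_j$ and $a_j$ are orthogonal to $k^j$,
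$$\beta(\Sigma'(0))=\tfrac23\sum_jt_jk^j=\tfrac{2i}{\sqrt3}(k^2-k^1)\neq0.$$

For $n=2$, take $k^1=(1,2)$, $k^2=(1,-2)$, $k^3=(-2,0)$ and $a_1=(-2,1)$, $a_2=(2,1)$, $a_3=(0,-2)$. Here $i(r_j\odot a_j)^\circ=t_j(2P_j-I)$ and $(t_1,t_2,t_3)=(4,-4,0)$. Further, $d_{1,2}=(-3,\mp4)/50$ and $(2P_{1,2}-I)d_{1,2}=(7,\pm24)/250$. Hence $\beta(\Sigma'(0))=(0,96/125)\ne0$.

The function $\Sigma$ is linear in each $a_j$. After multiplying $a_1$ by a constant of modulus one, we therefore have $\beta_0:=\beta(\Lambda)\ne0$. Consider the Haar average
$$\mathcal I(p):=\int_{O(n)}(p\cdot Q\beta_0)(\Lambda^Q)^\circ\,{\rm d}Q,$$
which lies in the linear span of the maps $(\Lambda^Q)^\circ$. The map $(p,\eta)\mapsto\mathcal I(p)\eta$ is an $O(n)$-invariant tensor of order four with symmetric trace-free values. It is therefore a multiple of $(p\odot\eta)^\circ$. The multiple is nonzero, because $\beta(\mathcal I(p))=\int(p\cdot Q\beta_0)Q\beta_0\,{\rm d}Q=|\beta_0|^2p/n$. ∎

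The stress of one triad saturates for large $\eta$, and its work then has no evident sign. We overcome this by spreading the saturation over many scales.

**Proposition 2.4** *For every $M>0$ there is a pattern such that*
$$(\sigma_3(\cdot,\xi):\nabla\xi)\le\frac18\|\nabla\xi\|^2-M\int_{\{|\xi|\le1\}}|\xi|^2\,{\rm d}x\qquad\text{for all }\xi\in X.\tag{2.10}$$

*Proof.* Choose $\omega>0$ so small that $\cos(\omega x_l)\ge\frac12$ on $\Omega$ for all $l$. Put $M':=2M/\omega$ and $p(x):=M'\sum_l\sin(\omega x_l)e_l$. Then $\nabla p$ is diagonal and $\nabla p\ge MI$. By Lemma 2.3, up to multiples of $I$,
$$e_l\odot\eta=\sum_sw_{ls}\Lambda^{Q_{ls}}\eta$$
with finitely many nonzero real numbers $w_{ls}$.

Let $L\in\mathbb N$. For each $(l,s)$, each $j=1,\dots,L$ and each sign $\pm$, take one copy of the triad and modify it as follows:

- apply $Q_{ls}$ to its wave vectors and amplitudes;
- multiply its wave vectors by a number $\mu\in(2^j,2^{j+1})$;
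- multiply its amplitudes by the real cube root of $M'w_{ls}\mu^2/(2L)$;
- multiply $a_1$ by $e^{\pm i\phi_l(x)}$, where $\phi_l(x):=\pi/2-\omega x_l$, keeping $a_{-k}=\bar a_k$.

Consider a sum of two or three wave vectors which are not all from the same copy. Some copy occurs in it exactly once, so the vanishing of the sum is a nontrivial linear condition on the numbers $\mu$. We choose these numbers so that none of the finitely many conditions holds. The union of the copies is then a pattern, and its stress $\sigma_3$ is the sum of their contributions. By (2.9), one copy contributes
$$\frac{M'w_{ls}}{L}\operatorname{Re}\Big(e^{\pm i\phi_l(x)}\mu\,Q_{ls}\Sigma(Q_{ls}^\top\eta/\mu)Q_{ls}^\top\Big).$$

The function $\Sigma$ is smooth and bounded, and $\Sigma(0)=0$. Consequently,
$$\mu\Sigma(\eta/\mu)=1_{\{|\eta|\le2^j\}}\Sigma'(0)\eta+O\big(\min(2^{-j}|\eta|^2,2^j)\big).$$
The sum of these errors over $j$ is $O(|\eta|)$, independently of $L$. Let $\theta(\rho)$ equal $1$ for $\rho\le1$, equal $1-L^{-1}\log_2\rho$ for $1\le\rho\le2^L$, and vanish for $\rho\ge2^L$. The proportion of indices $j$ with $|\eta|\le2^j$ is $\theta(|\eta|)+O(1/L)$. Also $e^{i\phi_l}+e^{-i\phi_l}=2\sin(\omega x_l)$. Summing over all copies we obtain, up to multiples of $I$,
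$$\sigma_3(x,\eta)=\theta(|\eta|)\,p(x)\odot\eta+O(M'|\eta|/L),\tag{2.11}$$
with a constant independent of $L$.

Put $\Theta(\rho):=\int_0^\rho\theta(s)s\,{\rm d}s\ge0$. Integration by parts gives
$$(\theta(|\xi|)\,p\odot\xi:\nabla\xi)=-\int_\Omega\Big(\Theta(|\xi|)\operatorname{div}p+\theta(|\xi|)\,\xi\cdot(\nabla p)\xi+(p\cdot\xi)\,\xi\cdot\nabla\big(\theta(|\xi|)\big)\Big){\rm d}x.$$
Since $\rho|\theta'(\rho)|\le2/L$, the last term is at most $CM'L^{-1}\|\xi\|\|\nabla\xi\|$ in modulus. The same bound holds for the work of the error in (2.11), and multiples of $I$ do no work. Poincaré's inequality now yields (2.10) for large $L$. ∎

## 3 Two-scale analysis of weak solutions

In this section $\nu=1$, and a pattern and a number $R_1>0$ are fixed. The constants $c,C>0$ and the meaning of "large $\lambda$" depend only on these and on $\Omega$. We take $\lambda$ large and put
$$\delta:=\lambda^{-1/3}.$$

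Choose $\chi\in C_c^\infty(\Omega)$ with $|\nabla^j\chi|\le C\lambda^j$ for $j\le2$, such that $\chi=0$ within distance $1/\lambda$ of $\Gamma$ and $\chi=1$ beyond distance $2/\lambda$. Let $\Gamma_\lambda$ be the boundary strip of width $3/\lambda$. Let $\tilde h:=\varphi_\lambda*h$ be the mollification of $h$ with radius $1/\lambda$, after extension by zero. For $h:\Omega\to E$ define
$$h^\sharp:=\sum_{k\in\mathcal K}h_ke^{i\lambda k\cdot x},\qquad\mathcal Ah:=\delta\chi\sum_{k\in\mathcal K}\frac{\tilde h_k\wedge k}{i|k|^2}e^{i\lambda k\cdot x},\qquad\mathcal Th:=\operatorname{div}\mathcal Ah.\tag{3.1}$$
The matrix $\mathcal Ah$ is real and skew. Hence $\mathcal Th$ is a smooth divergence-free field with compact support. For $1\le p\le\infty$,
$$\|\mathcal Ah\|_p\le C\delta\|h\|_p,\qquad\|\mathcal Th\|_p\le C\delta\lambda\|h\|_p,\qquad\|\mathcal Th\|_*\le C\delta\|h\|.\tag{3.2}$$
For $h\in W^{1,2}_0$ we have $\lambda\|h\|_{L^2(\Gamma_\lambda)}\le C\|\nabla h\|$, and therefore
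$$\lambda\|\chi\tilde h-h\|+\|\nabla(\chi\tilde h)\|+\lambda^{-1}\|\nabla^2(\chi\tilde h)\|\le C\|\nabla h\|.\tag{3.3}$$
As $(h_k\wedge k)k=|k|^2h_k$, it follows for such $h$ that
$$\|\mathcal Th-\delta\lambda h^\sharp\|\le C\delta\|\nabla h\|,\qquad\|\Delta\mathcal Ah+\lambda^2\mathcal AD(0)h\|\le C\delta\lambda\|\nabla h\|.\tag{3.4}$$

The field we shall add to the flow is
$$V:=\mathcal Ta.$$
Let $\bar u$ be a steady state for a force $\bar f$, and assume that
$$\bar v:=\bar u-V\quad\text{satisfies}\quad\|\bar v\|_6\le R_1.\tag{3.5}$$
Let $u$ be any Leray-Hopf solution for $\bar f+g$, where $g\in X^*$, and put $U:=u-\bar u$.

We split $U$ by means of auxiliary amplitudes $z(x,t)\in E$. With the notation
$$y:=z-a,\qquad Y:=\mathcal Ty,\qquad Z:=\mathcal Tz=V+Y,\qquad\xi:=U-Y,\qquad b:=J\xi,$$
they are defined by
$$\partial_tz+(b\cdot\nabla)z-\Delta y+\lambda^2\big(D(b/\lambda)z+\delta N(z)\big)=\lambda^2\big(D(0)a+\delta N(a)\big),\tag{3.6}$$
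with $y=0$ on $\Gamma$ and at $t=0$. This system is only a tool of the proof and does not act on the fluid.

**Lemma 3.1** *Problem (3.6) has a global solution $y\in L^2_{\rm loc}([0,\infty);W^{2,2})\cap W^{1,2}_{\rm loc}([0,\infty);L^2)$. It satisfies $|z|\le C$ and*
$$\frac{\rm d}{{\rm d}t}\|\nabla y\|^2+c\big(\|\Delta y\|^2+\lambda^2\|\nabla y\|^2\big)\le C\|\nabla\xi\|^2.\tag{3.7}$$

*Proof.* The function $t\mapsto JU(t)$ is continuous in $C^1(\overline\Omega)$, and $J\mathcal T$ is bounded from $L^2$ into $C^1(\overline\Omega)$. Thus (3.6) is a heat equation for $y$ whose nonlinearity is locally Lipschitz from $W^{1,4}_0$ into $L^4$. It has a local strong solution. By (2.3),
$$(\partial_t+b\cdot\nabla-\Delta)|z|^2+c\lambda^2|z|^2\le C\lambda^2,$$
so $|z|\le C$ by the maximum principle. Then $b$ is bounded on bounded time intervals and the nonlinearity grows at most linearly. The solution is therefore global.

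Write (3.6) as
$$\partial_ty-\Delta y+\lambda^2D(0)y=-(b\cdot\nabla)y-(b\cdot\nabla)a-\lambda\big(i(b\cdot k)z_k\big)_k-\delta\lambda^2(N(z)-N(a)),$$
and test by $-\Delta y$. Both $b$ and $N(z)-N(a)$ vanish on $\Gamma$, so we may integrate by parts. We estimate the four terms on the right in turn.

Since $\operatorname{div}b=0$, the first contributes at most
$$C\|\nabla b\|\|\nabla y\|_4^2\le C\|\nabla b\|\|y\|_\infty\|\nabla^2y\|\le C\|\nabla b\|\|\Delta y\|,$$
by the Gagliardo-Nirenberg inequality. The second contributes at most $C\|b\|\|\Delta y\|$. In the gradient of the third, the part $(i(b\cdot k)\nabla y_k)_k$ is pointwise orthogonal to $\nabla y$, and the rest contributes at most $C\lambda(\|\nabla b\|+\|b\|)\|\nabla y\|$. The fourth contributes at most $C\delta\lambda^2\|\nabla y\|^2$. The inequalities of Young and Poincaré and (1.4) give (3.7). ∎

Since $u=\bar v+Z+\xi$, the remainder $\xi$ solves
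$$\partial_t\xi-\Delta\xi+\operatorname{div}(\xi\otimes\xi+\bar v\odot\xi)+F=g,\tag{3.8}$$
where
$$F:=\partial_tY-\Delta Y+\operatorname{div}(Z\odot\xi+Z\otimes Z-V\otimes V+\bar v\odot Y).$$
Let $e:=z-\zeta(x,b/\lambda,\delta)$ be the deviation of $z$ from the steady response of Lemma 2.2. Define $\mathcal D\ge0$ and the effective stress $S$ by
$$\mathcal D^2:=\|\nabla\xi\|^2+\|\Delta y\|^2+\lambda^2\|\nabla y\|^2+\lambda^3\|e\|^2,\qquad S(\xi):=\lambda^{4/3}\sigma_2(\xi/\lambda)+\lambda\sigma_3(x,\xi/\lambda).$$
Note that $S(0)=0$ and that $S$ has Lipschitz constant at most $C\lambda^{1/3}$. The point of the next lemma is that its bound is linear in $\mathcal D$, whatever the size of $u$.

**Lemma 3.2** *For almost every $t$,*
$$\|F-\operatorname{div}S(\xi)\|_*\le C\lambda^{-1/6}\mathcal D.\tag{3.9}$$
*In particular, $\|F\|_*\le C\lambda^{1/3}\mathcal D$.*

*Proof.* We write $\approx$ for equality up to a functional of norm at most $C\lambda^{-1/6}\mathcal D$ in $X^*$.

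*Step 1: transport.* By (3.2) and Lemma 3.1, $|Z|\le C\delta\lambda$ and
$$\|Y\|_6\le C\delta\lambda\|\nabla y\|\le C\delta\mathcal D.\tag{3.10}$$
With (3.5) and (1.4), this gives $\operatorname{div}(\bar v\odot Y)\approx0$ and $\operatorname{div}(Z\odot(\xi-b))\approx0$.

The matrix $B:=\mathcal Az$ is skew and $|B|\le C\delta$. Using $\operatorname{div}b=0$, we find
$$\big(\operatorname{div}(Z\odot b)\big)_i=\partial_j(b\cdot\nabla B_{ij})-\partial_l(B_{ij}\partial_jb_l)+\partial_j(B_{lj}\partial_lb_i).$$
The last two terms are $\approx0$. For the first, put $h_k:=(b\cdot\nabla)z_k+i\lambda(b\cdot k)z_k$. Where $\chi\neq0$,
$$(b\cdot\nabla)\tilde z_k+i\lambda(b\cdot k)\tilde z_k-\tilde h_k=\int(\nabla\varphi_\lambda+i\lambda k\varphi_\lambda)(x-x')\cdot\big(b(x)-b(x')\big)\,z_k(x')\,{\rm d}x'.$$
As $z$ is bounded, this commutator has $L^2$-norm at most $C\|\nabla b\|$. Also $\|b\cdot\nabla\chi\|\le C\|\nabla b\|$. Therefore $\|(b\cdot\nabla)B-\mathcal Ah\|\le C\delta\|\nabla b\|$, and so $\operatorname{div}(Z\odot\xi)\approx\mathcal Th$.

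By (3.4), $-\Delta Y\approx\lambda^2\mathcal TD(0)y$. By (3.2), $\mathcal T\Delta y\approx0$. Applying $\mathcal T$ to (3.6), we arrive at
$$F\approx\operatorname{div}(Z\otimes Z-V\otimes V)-\delta\lambda^2\mathcal T(N(z)-N(a)).\tag{3.11}$$

*Step 2: products of waves.* Put $\tau_m:=T_m(z)-T_m(a)$. Only finitely many of these matrices are nonzero. They vanish on $\Gamma$ and satisfy $\|\nabla\tau_m\|\le C\|\nabla y\|$. Since $Z\otimes Z-V\otimes V=V\odot Y+Y\otimes Y$ and $|V-\delta\lambda a^\sharp|\le C\delta(1+\lambda1_{\Gamma_\lambda})$, we have
$$\Big|Z\otimes Z-V\otimes V-\delta^2\lambda^2\sum_m\tau_me^{i\lambda m\cdot x}\Big|\le C\delta\lambda|Y-\delta\lambda y^\sharp|+C\delta^2\lambda(1+\lambda1_{\Gamma_\lambda})|y|.$$
By (3.4), the right-hand side has $L^2$-norm at most $C\delta^2\lambda\|\nabla y\|\le C\delta^2\mathcal D$. By (3.3), removing the cut-off and the mollifier from the last term of (3.11) causes an error of the same size. Hence
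$$F\approx\delta^2\lambda^2\operatorname{div}\Big(\sum_{m\in\mathcal K}G^me^{i\lambda m\cdot x}+\sum_{m\notin\mathcal K}\tau_me^{i\lambda m\cdot x}\Big),\tag{3.12}$$
where
$$G^m:=\tau_m-\frac{(P_m\tau_mm)\wedge m}{|m|^2}-\frac{m\cdot\tau_mm}{|m|^2}\,I.$$
The multiple of $I$ could be inserted because it produces a gradient.

We have $G^mm=0$, and therefore
$$G^m_{jl}e^{i\lambda m\cdot x}=\partial_s\Big(\frac{G^m_{jl}m_s-G^m_{js}m_l}{i\lambda|m|^2}e^{i\lambda m\cdot x}\Big)+O(\lambda^{-1}|\nabla G^m|).$$
The first term on the right is annihilated by $\partial_l$, by antisymmetry in $l,s$. Thus the first sum in (3.12) contributes at most $C\delta^2\lambda\|\nabla y\|$ in $X^*$, and it can be dropped.

*Step 3: the mean stress.* In the second sum of (3.12), replace $z$ by $\zeta(x,b/\lambda,\delta)$. The error in $X^*$ is at most
$$C\delta^2\lambda^2\|e\|\le C\lambda^{4/3}\lambda^{-3/2}\mathcal D=C\lambda^{-1/6}\mathcal D.$$
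By (2.6), (2.7) and $\delta^3\lambda=1$, the resulting stress equals $S(b)+O(\delta|b|)$. Finally, $\|S(b)-S(\xi)\|\le C\lambda^{-2/3}\|\nabla\xi\|$ by (1.4). ∎

**Lemma 3.3** *The deviation $e$ satisfies*
$$\frac{\rm d}{{\rm d}t}\big(\lambda\|e\|^2\big)+c\lambda^3\|e\|^2\le C\|\nabla\xi\|^2+C\lambda^{-1/3}\big(\mathcal D^2+\|g\|_*^2\big).\tag{3.13}$$

*Proof.* Abbreviate $\zeta=\zeta(x,b(x,t)/\lambda,\delta)$. The equation for $u$ shows that $Ju$ is locally Lipschitz in time with values in $L^2$. Hence $b$ and $e$ belong to $W^{1,2}_{\rm loc}([0,\infty);L^2)$. Moreover, $|e|\le C$ and $e=0$ on $\Gamma$. By (3.6) and (2.4),
$$(\partial_t+b\cdot\nabla-\Delta)e+\lambda^2\big(D(b/\lambda)e+\delta(N(z)-N(\zeta))\big)=\Delta(\zeta-a)-(b\cdot\nabla)\zeta-\partial_t\zeta.$$
We test by $e$. For large $\lambda$, the left-hand side gives at least $\frac12\frac{\rm d}{{\rm d}t}\|e\|^2+\|\nabla e\|^2+c\lambda^2\|e\|^2$.

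Lemma 2.2 implies $|\nabla(\zeta-a)|\le C\lambda^{-1}(|b|+|\nabla b|)$. Using $|e|\le C$, we see that the first two terms on the right contribute at most
$$C\lambda^{-1}\|\nabla b\|\|\nabla e\|+C\|b\|\|e\|+C\lambda^{-1}\|\nabla b\|^2.$$

The third term contributes $-\langle\partial_t\xi,J\psi\rangle$, where $\psi:=\lambda^{-1}(\partial_\eta\zeta)^\top e$. By (1.4), $\|J\psi\|_3\le C/\lambda$ and $\|\nabla J\psi\|\le C\|e\|$. We insert (3.8), using the first bound for the convective term and the second for all other terms. With Lemma 3.2 this gives
$$|\langle\partial_t\xi,J\psi\rangle|\le C\lambda^{-1}\|\xi\|_6\|\nabla\xi\|+C\big(\lambda^{1/3}\mathcal D+\|g\|_*\big)\|e\|.$$
Young's inequality and multiplication by $\lambda$ yield (3.13). ∎

## 4 Global analysis of the state equation

We keep $\nu=1$ for the moment and fix $R_1,\kappa>0$. Since $\|\xi\|_3^2\le N_6\|\xi\|\|\nabla\xi\|$, there is $M_0=M_0(\Omega,R_1)$ such that
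$$(\bar v\odot\xi:\nabla\xi)\le\tfrac18\|\nabla\xi\|^2+M_0\|\xi\|^2\qquad\text{whenever }\|\bar v\|_6\le R_1,\ \xi\in X.\tag{4.1}$$
We take the pattern of Proposition 2.4 with $M:=M_0+\kappa$.

**Proposition 4.1** *For large $\lambda$, the following holds for all $\bar u$, $u$ and $g$ as in Section 3.*

*(a) If $\bar u=V$, then $\|u(t)\|\le C\big(e^{-ct}\|u(0)\|+\|g\|_*+\lambda^{2/3}\big)$.*

*(b) If $\sup_t\|u(t)\|\le\lambda^{5/6}$ and $g=0$, then $\|U(t)\|\le C\lambda^{2/3}e^{-\kappa t}\|U(0)\|$.*

*(c) If $u$ is a steady state with $\|u\|\le\lambda^{5/6}$, then $\|U\|_6\le4N_6\|g\|_*$ and $\|U\|^2\le6\kappa^{-1}\|g\|_*^2$.*

*Proof.* By (1.3) with $w=\bar u+Y$, we may test (3.8) by $\xi$, obtaining an inequality. Use Lemma 3.2, and apply (2.8) and (2.10) to $\xi/\lambda$. Together with $\langle g,\xi\rangle\le\frac18\|\nabla\xi\|^2+2\|g\|_*^2$, this gives
$$\frac12\frac{\rm d}{{\rm d}t}\|\xi\|^2+\frac34\|\nabla\xi\|^2+M\int_{\{|\xi|\le\lambda\}}|\xi|^2\le(\bar v\odot\xi:\nabla\xi)+2\|g\|_*^2+C\lambda^{-1/6}\mathcal D^2.$$
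Add (3.7) and (3.13), both multiplied by a small $\vartheta>0$ which is independent of $\lambda$. For large $\lambda$, the function
$$\mathcal L:=\tfrac12\|\xi\|^2+\vartheta\big(\|\nabla y\|^2+\lambda\|e\|^2\big)$$
then satisfies
$$\mathcal L'+\frac58\|\nabla\xi\|^2+c\mathcal D^2+M\int_{\{|\xi|\le\lambda\}}|\xi|^2\le(\bar v\odot\xi:\nabla\xi)+3\|g\|_*^2.\tag{4.2}$$
At $t=0$ we have $y=0$ and $|e|\le C|b|/\lambda$, so that $\mathcal L(0)\le C\|U(0)\|^2$.

In case (a), $\bar v=0$. As $\mathcal L\le C\mathcal D^2$, we get $\mathcal L'+c\mathcal L\le3\|g\|_*^2$. The assertion follows because $u=\xi+Z$ and $|Z|,|V|\le C\lambda^{2/3}$.

In cases (b) and (c), $\|\xi\|=\|u-\bar v-Z\|\le C\lambda^{5/6}$. The set $\{|\xi|>\lambda\}$ thus has measure at most $C\lambda^{-1/3}$, and
$$M\int_{\{|\xi|>\lambda\}}|\xi|^2\le C\lambda^{-2/9}\|\xi\|_6^2\le\tfrac18\|\nabla\xi\|^2.$$
Combining this with (4.1) and (4.2), we obtain
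$$\mathcal L'+\mathcal R\le3\|g\|_*^2,\qquad\mathcal R:=\tfrac38\|\nabla\xi\|^2+\kappa\|\xi\|^2+c\mathcal D^2.\tag{4.3}$$
Since $\mathcal D^2\ge\lambda^2(\|\nabla y\|^2+\lambda\|e\|^2)$, we have $\mathcal R\ge2\kappa\mathcal L$ for large $\lambda$. By (3.10), $\|U\|\le C\lambda^{2/3}\mathcal L^{1/2}$. This proves (b).

By (3.10) again, for large $\lambda$,
$$\|U\|_6^2\le2N_6^2\|\nabla\xi\|^2+C\delta^2\mathcal D^2\le\tfrac{16}3N_6^2\mathcal R,\qquad\|U\|^2\le2\|\xi\|^2+C\delta^2\mathcal D^2\le\tfrac2\kappa\mathcal R.$$
In case (c), $U$ does not depend on $t$. Average (4.3) over $(0,T)$ and let $T\to\infty$. ∎

We can now prove the main result.

**Theorem 4.2** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a smooth bounded domain, and let $\nu,R,\kappa>0$. Let $v\in X$ be any steady state for a force $f_0\in X^*$. For all sufficiently large $\lambda$ there are a divergence-free field $V_\lambda\in C_c^\infty(\Omega;\mathbb R^n)$ and a time-independent force $q_\lambda\in L^2(\Omega;\mathbb R^n)$ with the following properties.*

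*(i) For every $f\in X^*$ with $\|f-f_0\|_*\le R$, there is exactly one steady state $u_\lambda(f)$ for $f+q_\lambda$. Moreover, $u_\lambda(f_0)=v+V_\lambda$.*

*(ii) For any two such forces,*
$$\|u_\lambda(f_1)-u_\lambda(f_2)\|_6\le\frac{4N_6}\nu\|f_1-f_2\|_*,\qquad\|u_\lambda(f_1)-u_\lambda(f_2)\|\le\sqrt{\frac6{\nu\kappa}}\,\|f_1-f_2\|_*.\tag{4.4}$$

*(iii) For every such $f$, every Leray-Hopf solution $u$ for $f+q_\lambda$ satisfies*
$$\|u(t)-u_\lambda(f)\|\le C_*e^{-\kappa t}\|u(0)-u_\lambda(f)\|\qquad\text{for all }t\ge0.$$
*Here $C_*$ depends only on the data of the theorem, on $\lambda$, and on an upper bound for $\|u(0)\|$.*

*(iv) We have $V_\lambda=\operatorname{div}B_\lambda$ with a skew matrix field $B_\lambda$, where $\|B_\lambda\|_\infty=O(\lambda^{-1/3})$ and $\|V_\lambda\|_\infty=O(\lambda^{2/3})$. Both $V_\lambda$ and $q_\lambda$ tend to zero in the sense of distributions on $\Omega$ as $\lambda\to\infty$.*

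*Proof.* Dividing velocities by $\nu$ and forces by $\nu^2$, and replacing $t$ by $\nu t$ and $\kappa$ by $\kappa/\nu$, we may assume $\nu=1$. Put $R_1:=\|v\|_6+4N_6R$ and choose the pattern as above. Define
$$V=V_\lambda:=\mathcal Ta,\qquad q_\lambda:=-\Delta V+\operatorname{div}(V\otimes V+V\odot v).$$
Then $q_\lambda\in L^2$, and $v+V$ is a steady state for $f_0+q_\lambda$. From now on, constants may also depend on $v$, $f_0$ and $R$.

The field $V$ alone is a steady state for $\bar f:=-\Delta V+\operatorname{div}(V\otimes V)$. We have $f+q_\lambda=\bar f+g$ with $g=f+\operatorname{div}(V\odot v)$, and $\|g\|_*\le C\lambda^{2/3}$. By Proposition 4.1(a), every Leray-Hopf solution for $f+q_\lambda$ obeys
$$\|u(t)\|\le Ce^{-ct}\|u(0)\|+C\lambda^{2/3}.\tag{4.5}$$
In particular, every steady state $u$ for $f+q_\lambda$ satisfies $\|u\|\le C\lambda^{2/3}\le\lambda^{5/6}$.

Proposition 4.1(c) with $\bar u=v+V$ now gives $\|u-v-V\|_6\le4N_6R$, hence $\|u-V\|_6\le R_1$. Thus each of these steady states satisfies (3.5) and may itself serve as $\bar u$. A second application of (c) gives (4.4) for any two of them. Taking $f_1=f_2$ gives uniqueness. This proves (i) and (ii).

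For (iii), take $\bar u=u_\lambda(f)$. If $\|u(0)-\bar u\|\le1$, then (4.5) gives $\|u(t)\|\le\lambda^{5/6}$ for all $t$, and Proposition 4.1(b) applies. Otherwise, (4.5) gives the same bound after a time which depends only on the data, $\lambda$ and a bound for $\|u(0)\|$. Within one further unit of time there is an instant $s$ from which (1.2) holds. We apply (b) from $s$ on and use (4.5) before $s$.

The bounds in (iv), with $B_\lambda=\mathcal Aa$, follow from (3.2). Since $B_\lambda\to0$ uniformly and $v\in W^{1,2}$, integration by parts shows that $V$, $\Delta V$ and $\operatorname{div}(V\odot v)$ tend to zero in distributions. On a given compact subset of $\Omega$ and for large $\lambda$, the field $V$ is a sum of the waves $e^{i(\lambda k+\omega_k)\cdot x}$, $k\in\mathcal K_1$, with constant coefficients of size $O(\lambda^{2/3})$. There $V\otimes V$ is a constant matrix plus finitely many waves with coefficients $O(\lambda^{4/3})$ and frequencies at least $c\lambda$. Its divergence therefore tends to zero in distributions. ∎

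**Remark 4.3** Every $v\in X$ is a steady state for some force. Hence the globally attracting steady flows are dense in $X$ in the sense of distributions, for each fixed $\nu$. If $f_0$ has several steady states, any one of them can be selected by the choice of $q_\lambda$.

**Remark 4.4** The classical energy method cannot give such a result. Its criterion is that $\nu\|\nabla\xi\|^2+((\xi\cdot\nabla)u,\xi)\ge0$ for all divergence-free test fields $\xi$, and this condition on $u$ passes to limits in distributions. If $v$ violates it, then so does $v+V_\lambda$ for large $\lambda$.

## 5 Global analysis of $(\mathfrak P_\varepsilon)$

The constants in (4.4) do not depend on $\lambda$, and the second can be made arbitrarily small. This takes the place of both smallness conditions of Roubíček and Tröltzsch (2003).

**Theorem 5.1** *Let (1.5) hold, let $\nu,R_0>0$, and let $v$ be a steady state for $f_0\in X^*$. There are $R$ and $\kappa$ such that, with $q=q_\lambda$ and $V=V_\lambda$ from Theorem 4.2, the following is true for all $\|\varepsilon\|\le R_0$. Exactly one admissible control satisfies the first-order optimality condition for $(\mathfrak P_\varepsilon)$, and it is the unique global minimizer. The optimal controls $f_1,f_2$ for two such parameters $\varepsilon_1,\varepsilon_2$ satisfy*
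$$\|f_1-f_2\|\le\|\varepsilon_1^q-\varepsilon_2^q\|+\|\varepsilon_1^u-\varepsilon_2^u\|+\frac2\gamma\|\varepsilon_1^f-\varepsilon_2^f\|.\tag{5.1}$$
*The optimal states are Lipschitz continuous in $\varepsilon$ with values in $L^6$, uniformly in $\lambda$.*

*Proof.* Choose $R$ such that $\|f+\varepsilon^q-f_0\|_*<R$ for all $f\in\mathcal F_{\rm ad}$ and $\|\varepsilon\|\le R_0$. Let $\kappa$ be so large that $\ell:=\sqrt{6/(\nu\kappa)}\le1$. In this proof the constants are independent of both $\kappa$ and $\lambda$. The state is $u=u_\lambda(f+\varepsilon^q)$, and $\|u-V\|_6\le C$ by (4.4). A global minimizer exists by (4.4) and the compactness of the natural map $L^2\to X^*$.

Let $\mathcal OW:=-\nu\Delta W+\operatorname{div}(u\odot W)$ for $W\in X$. The field $u+sW$ is a steady state for the force changed by $s\mathcal OW+s^2\operatorname{div}(W\otimes W)$. Applying (4.4) and letting $s\to0$, we get
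$$\|W\|_6\le C\|\mathcal OW\|_*,\qquad\|W\|\le\ell\|\mathcal OW\|_*.\tag{5.2}$$
The operator $\mathcal O:X\to X^*$ is Fredholm of index zero, so it is an isomorphism. By the implicit function theorem, the state is a differentiable function of the control.

Define the adjoint state $w\in X$ by
$$\langle\mathcal OW,w\rangle=(u_{\rm d}+\varepsilon^u+V-u,W)\qquad\text{for all }W\in X.$$
By (5.2), $\|\nabla w\|\le C\ell$. The gradient of the reduced cost is $\gamma f-w-\varepsilon^f$, and the first-order condition reads
$$f=\operatorname{Proj}_{\mathcal F_{\rm ad}}\big(\gamma^{-1}(w+\varepsilon^f)\big).\tag{5.3}$$

Let $f_j$ satisfy (5.3) for the parameter $\varepsilon_j$, $j=1,2$, and put $U:=u_1-u_2$. Subtraction of the adjoint equations gives
$$\langle\mathcal O_1W,w_1-w_2\rangle=(\varepsilon_1^u-\varepsilon_2^u-U,W)+(U\odot W:\nabla w_2).$$
The last term is at most $2\|U\|_4\|W\|_4\|\nabla w_2\|$ in modulus. From (4.4), (5.2) and the surjectivity of $\mathcal O_1$ we conclude that
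$$\|w_1-w_2\|\le C_1\ell\big(\|\varepsilon_1^u-\varepsilon_2^u\|+\|\varepsilon_1^q-\varepsilon_2^q\|+\|f_1-f_2\|\big).$$
Now fix $\kappa$ so large that $C_1\ell\le\gamma/2$. The projection in (5.3) is nonexpansive, and (5.1) follows. For $\varepsilon_1=\varepsilon_2$ this shows that (5.3) has only one solution, which must be the global minimizer. The assertion about the states follows from (4.4). ∎

**Remark 5.2** Although $q_\lambda$ tends to zero in distributions, the friction of Proposition 2.4 does not weaken as $\lambda\to\infty$. It also reduces the effect of the control, as the second bound in (4.4) shows. The modified problem should therefore not be read as an approximation of the problem with $q=V=0$, and no uniqueness is asserted for the latter.
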